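# When Does Waiting Help? Fluid Limits for Mixture-of-Experts Decoding under Memory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluid models of LLM serving charge a fixed overhead $d_0$ per iteration, and the KV-cache memory they require is proportional to it. In a mixture-of-experts (MoE) model this overhead is the time spent loading experts, and a scheduler can try to cut it by letting tokens wait at rarely used experts. We study decoding on one GPU with bounded lengths, routes that are i.i.d. across tokens, and no eviction of tokens in flight. As memory grows, the optimal throughput obeys the dense fluid formula with $d_0$ replaced by a constant $\Gamma$ that depends only on the routes and load times. For every route distribution, a nested periodic policy has limiting overhead at most $2.09\,\Gamma$, and $d_0/\Gamma$ can be of the order of the number of experts per layer. For independently routed layers, each with a vanishing share of the load time, we prove a sharp criterion. Waiting saves a non-vanishing fraction of memory if and only if the probability that some set of experts contains the whole route exceeds its share of the load time by a non-vanishing margin. With two or more equal, independent and balanced layers, $\Gamma=d_0$ exactly.

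## 1 Introduction

An LLM server reads its weights once per batch and a Key-Value (KV) cache once per token. Large batches spread the first cost but need memory for the second. Ao et al. [2025] turned this tension into a formula. If an iteration takes time $d_0$ plus $d_1$ per cached token, their fluid model serves prompts at rate $\lambda$ with memory

$$M^*=\frac{d_0\,\lambda A}{1-d_1\lambda A},\tag{1}$$

where $A$ is the mean cumulative cache size of a prompt. Their WAIT and Nested WAIT policies hold prompts back until enough of them can share the overhead $d_0$.

In an MoE model the overhead can be divided. Each token uses a few experts per layer, so a scheduler can skip an unpopular expert and leave its tokens waiting while others run ahead. Recent systems do this [Wang et al., 2025; Ma et al., 2026]. A waiting token, however, holds its entire KV cache. Existing scheduling theory treats an iteration as indivisible, so it cannot tell whether such waiting beats (1). We answer this question by optimizing over all orders of individual expert loads.

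**Contributions:** All results concern decoding on one GPU, with bounded lengths, routes that are i.i.d. across tokens, and no eviction of tokens in flight.

- **Fluid benchmark:** In the large-memory limit, the required memory is (1) with $d_0$ replaced by an effective overhead $\Gamma\le d_0$. It can be approached without knowing output lengths (Theorem 3.1).
- **Nested Expert WAIT:** For any route distribution, a closed formula determines $\Gamma$ within a factor 2.09, and a nested periodic policy meets this guarantee (Theorem 4.1).
- **A sharp criterion for waiting:** For independent layers with vanishing shares of the load time, some scheduler beats (1) by a constant factor exactly when a simple two-pass schedule does (Theorem 5.1).
- **A bound at every memory size:** For two or more equal, independent layers, we bound the gain from waiting explicitly. Its large-memory limit is exponentially small in the depth if every expert gets a fixed fraction of its fair share, and zero under balanced routing (Theorem 5.2).

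Appendix A discusses earlier work and the origins of our techniques.

## 2 Model

A decode server has room for $C$ tokens of KV cache, and prefill is done elsewhere. Prompts are i.i.d., with input length $l\ge1$, output length $l'\ge1$, and $l+l'\le L\le C$. A prompt generates its tokens one after another. The $s$-th token has **size** $l+s$, the cache that the prompt occupies while this token is computed. Put $A=\mathbb E\sum_{s=1}^{l'}(l+s)$.

**Experts and routes:** The model has $K$ layers with disjoint finite expert sets $\mathcal E_1,\dots,\mathcal E_K$, whose union is $\mathcal E$. Loading expert $e$ takes time $c_e>0$. We write $c(H)=\sum_{e\in H}c_e$ and $d_0=c(\mathcal E)$.

A token needs a nonempty set $S_k\subseteq\mathcal E_k$ in each layer, and its **route** is $R=S_1\cup\dots\cup S_K$. Routes are i.i.d. across tokens and independent of lengths. Dependence within a route is arbitrary until Section 5. Let

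$$p_e=\mathbb P(e\in R)>0,\qquad q(H)=\mathbb P(R\subseteq H).$$

Weights used by every token are experts with $p_e=1$, so dense models are a special case.

**Batching dynamics:** A policy repeatedly takes one of three actions.

- *Start* the next token of a prompt that has no token in flight. The token enters layer 1.
- *Load* an expert $e$. This serves every token in that layer that still needs $e$. The weights are not kept for later.
- *Advance* a token that has been served by all its experts in its current layer. Advancing from layer $K$ finishes the token.

The set $S_k$ is revealed when the token enters layer $k$. Besides the loads, each token costs $d_1$ times its size.

The sizes of the tokens in flight must total at most $C$. Our lower bounds use no other memory constraint, so the policy class $\Pi$ may know all lengths and may swap caches out for free between tokens. The policies we construct do neither, and they keep every admitted cache in memory until its prompt completes.

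**Optimization objective:** Let $D$ be the total load time spent in completing a backlog of $N$ prompts. The expected total time is $d_1NA+\mathbb ED$. The **overhead** of a policy is $(C/A)\limsup_N\mathbb ED/N$, and the optimal overhead is

$$\Gamma_C=\frac CA\lim_{N\to\infty}\frac1N\inf_{\pi\in\Pi}\mathbb ED .$$

The limit exists by subadditivity. The best rate of completing prompts is therefore

$$\lambda^*(C)=\frac1{A\,(d_1+\Gamma_C/C)}.\tag{2}$$

Ordinary continuous batching is **lockstep**: a batch passes through the layers together. A batch of $n$ tokens has expected load time $\sum_ec_e(1-(1-p_e)^n)$, which is concave in $n$ and tends to $d_0$. Its total size is at most $\min(C,nL)$. Hence lockstep has overhead at least $d_0-o(1)$ as $C\to\infty$.

## 3 Fluid Dynamics and Benchmark

With many prompts, the state of the server resembles the distribution of one test prompt facing a fixed sequence of loads. Let $\sigma=(e_1,\dots,e_m)$ be such a **word**, and put $c(\sigma)=\sum_ic_{e_i}$. Gap $s\in\{0,\dots,m\}$ is the moment after $s$ loads.

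Let $T(s,R)>s$ be the earliest gap at which a token with route $R$, started at gap $s$, can finish. Set $T(s,R)=m+1$ if there is none. Define

$$v_{m+1}=0,\qquad v_s=1+\mathbb E\,v_{T(s,R)},\qquad F(\sigma)=v_0 .$$

Thus $F(\sigma)$ is the expected number of tokens started by a test prompt that never completes and never idles. Since $T$ is nondecreasing in $s$, backward induction shows that $v_s$ is nonincreasing.

A **pass** over a set of experts loads them in layer order. A full pass after $\sigma$ finishes the last token and resets the test prompt. This suggests the effective overhead

$$\Gamma=\inf_\sigma\frac{c(\sigma)+d_0}{F(\sigma)}.\tag{3}$$

The empty word is lockstep and has value $d_0$.

**Theorem 3.1 (Fluid Benchmark).** *Fix the load times, the route distribution and the length distribution. Then $\Gamma_C\to\Gamma$ as $C\to\infty$. For every word $\sigma$, overhead at most $(c(\sigma)+d_0)/F(\sigma)+o(1)$ is attained by a policy that never evicts and does not know individual output lengths.*

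By (2), the least memory that supports a rate $\lambda<1/(d_1A)$ is

$$(1+o(1))\,\frac{\Gamma\,\lambda A}{1-d_1\lambda A}$$

as this quantity tends to infinity. So $1-\Gamma/d_0$ is the fraction of memory that waiting at experts can save. The rest of the paper evaluates it.

## 4 Nested Expert WAIT for Arbitrary Routing

Let $f$ be the least concave majorant on $[0,d_0]$ of the points $(c(H),q(H))$, $H\subseteq\mathcal E$. Its vertices come from a chain

$$\emptyset=H_0\subset H_1\subset\dots\subset H_J=\mathcal E$$

(Lemma C.1). With $\Delta c_j=c(H_j)-c(H_{j-1})$ and $\Delta q_j=q(H_j)-q(H_{j-1})$, define

$$\widehat\Gamma=\Big(\sum_{j=1}^J\sqrt{\Delta c_j\,\Delta q_j}\Big)^2 .\tag{4}$$

Nested WAIT groups decode stages into segments. Here the segments are the expert sets $H_j\setminus H_{j-1}$. Segment $j$ is loaded once every $h_j$ passes, where $h_j$ is a power of two roughly proportional to $\sqrt{\Delta c_j/\Delta q_j}$.

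**Algorithm 1** Nested Expert WAIT

```
Input: chain H_1,...,H_J; periods 1 = h_1 ≤ ... ≤ h_J; cycle length P
Keep n prompts resident, replacing each one when it completes
while true do
    for i = 1,...,P do
        j ← largest index such that h_j divides i
        Make a pass over H_j; tokens needing other experts wait
        (a prompt starts a new token whenever its last one finishes)
    end for
    Make a full pass, starting no new tokens
end while
```

Appendix B.2 specifies $n$ and a safeguard that prevents overflow.

**Theorem 4.1 (Nested Expert WAIT Guarantee).** *For every route distribution,*

$$\frac12\,\widehat\Gamma\le\Gamma\le\frac{\widehat\Gamma}{2\ln^22}.$$

*For suitable periods and cycle length, the overhead of Algorithm 1 as $C\to\infty$ is at most $1.041\,\widehat\Gamma\le2.09\,\Gamma$.*

This covers top-$r$ routing, unequal experts and any correlation between layers. The constant $1/2$ is sharp, and the upper constant cannot be reduced below 1 (Section 6).

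## 5 When Waiting Helps under Independent Layers

A factor of two cannot decide whether waiting helps at all. We now assume that $S_1,\dots,S_K$ are independent, with arbitrary and possibly different distributions.

The simplest use of waiting alternates a pass over a set $H$ with a full pass. The extra pass costs $c(H)$ and completes an extra token with probability $q(H)$. Define its best margin and the largest share of a layer by

$$\eta=\max_{H\subseteq\mathcal E}\Big(q(H)-\frac{c(H)}{d_0}\Big),\qquad\varepsilon=\max_k\frac{c(\mathcal E_k)}{d_0}.$$

**Theorem 5.1 (Criterion for Waiting).** *If the layers route independently, then*

$$\frac\eta2\;\le\;1-\frac\Gamma{d_0}\;\le\;2\sqrt{\eta+2\sqrt\varepsilon}.$$

*Hence, along any sequence of such models with $\varepsilon\to0$, we have $\Gamma/d_0\to1$ if and only if $\eta\to0$.*

The theorem is uniform in the number of experts and in their popularities. The proof reduces an arbitrary word to a few passes. It then bounds the passes that a prompt loses by the size of an independent set in a random interval graph.

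The error term decays slowly with depth. The next theorem has a stronger hypothesis, but it is informative at realistic depths and holds at every memory size.

**Theorem 5.2 (Lockstep under Moderate Skew).** *Suppose that $K\ge2$ layers route independently and that each has load time $d_0/K$. Let $\rho\in(0,1]$ be such that, almost surely,*

$$\sum_{e\in S_k}\frac{c_e}{p_e}\le\frac{d_0}{\rho K}\qquad\text{for all }k.$$

*Put $\theta=1-(1-\rho)^{\lfloor K/2\rfloor}$ and $\nu=d_0^{-1}\sum_ec_e/p_e$. Then for every $C\ge L$,*

$$\Gamma_C\ge\frac{d_0}{1/\theta+\nu L/C}.$$

*In particular $\theta d_0\le\Gamma\le d_0$, and $\Gamma=d_0$ if $\rho=1$.*

For top-$r$ routing among $E$ equal experts per layer, the hypothesis holds when every expert has $p_e\ge\rho r/E$. The case $\rho=1$ is balanced routing, where sparsity gives no reduction of the fluid memory. With 58 layers and $\rho=1/5$, no policy saves as much as $0.2\%$ of it.

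## 6 Examples

Each example has top-1 routing and $E$ equal experts per layer.

**Large savings:** Let one expert in each layer receive all but a fraction $\delta\le1/(KE)$ of the tokens. Apply Lemma C.2 with period $1$ on these experts and period $E$ on the others. This gives $\widehat\Gamma\le(2d_0/E)\cdot2$, so $\Gamma\le4.2\,d_0/E$. Waiting divides the required memory by a factor of order $E$.

**Zipf routing:** Let the layers be independent, with $p_i\propto i^{-\alpha}$ for a fixed $\alpha>1$. The inequality $\prod_kx_k\le\frac1K\sum_kx_k^K$ gives

$$\eta=\max_{0\le h\le E}\big((p_1+\dots+p_h)^K-h/E\big).$$

Let $K,E\to\infty$ with $KEp_E\to\beta\in(0,\infty)$. For $h=\lfloor yE\rfloor$, the first term converges to

$$\exp\Big(-\beta\,\frac{y^{1-\alpha}-1}{\alpha-1}\Big),$$

uniformly on $[0,1]$ by monotonicity. This limit is at most $y^\beta$, and at $y=1$ it has value 1 and slope $\beta$. Hence $\eta\to0$ exactly when $\beta\ge1$. By Theorem 5.1, waiting saves a constant fraction of memory if and only if $\beta<1$. The transition occurs where the rarest expert receives $1/K$ of its fair share.

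**Correlated layers:** Let a token choose a uniform index and use that expert in every layer. Then $\eta=0$ and $\widehat\Gamma=d_0$. Cycling through the indices, with one pass for each, finishes a token in $(E+1)/2$ passes on average. So $\Gamma\le d_0(E+1)/(2E)$.

This shows that the constant $1/2$ in Theorem 4.1 is sharp and that Section 5 needs independence. Taking $K=1$ shows that it also needs more than one layer. In contrast, balanced independent layers with $K\ge2$ have $\Gamma=d_0$, hence $\eta=0$ and $\widehat\Gamma=\Gamma$.

## 7 Conclusion

In the large-memory limit, the fluid formula extends to MoE decoding with a new constant, which nested periodic loading attains within a factor 2.09. For deep models with independent layers, a single comparison between route probabilities and load times decides whether waiting can improve on continuous batching.

**Future directions:** For general routing we evaluate $\Gamma$ only within a constant factor, and the exact optimum at small memory remains open. Our model excludes correlation between successive tokens of a prompt. It also excludes synchronization delays between GPUs, which are a separate reason for asynchronous execution.

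## A Related Work

**LLM scheduling theory:** The timing model and benchmark (1) are due to Ao et al. [2025], who also include the prefill stage in $A$. Other work studies stability [Li et al., 2025; Nie et al., 2026], competitive ratios [Jaillet et al., 2025; Feng et al., 2026] and eviction dynamics [Ao et al., 2026]. In all of these models a batch traverses the network as a unit.

**MoE serving:** Wang et al. [2025] queue tokens at individual experts and observe that serving the longest queue fragments batches. Ma et al. [2026] defer requests that select cold experts. Adhinarayanan and Jayasena [2026] quantify how routing and limited memory reduce weight reuse. We know of no earlier lower bound against all policies that may hold tokens between layers.

**Techniques:**

- With one layer, top-1 routing and unit sizes and load times, our problem is the ball recycling game of Bender et al. [2019]. They obtain a square-root law up to constant factors, and nearly exact rates for uniform routing. Our use of squared batch sizes is in the spirit of their analysis.
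- The square-root law goes back to broadcast scheduling [Ammar and Wong, 1985]. Dey and Schabanel [2006] give a constant-factor approximation when exogenous requests ask for unordered sets of items. Theorem 4.1 adapts this approach to ordered routes and to arrivals generated by the schedule itself.
- The chain in Section 4 is a decomposition of the type introduced by Sidney [1975], and the rounding is that of Roundy [1985].
- Lemma D.2 uses the priority rule behind the independent-set bound of Caro [1979] and Wei [1981].

## B Proof of Theorem 3.1

For a fixed word of length $m$, write $G(s,t)=\mathbb P(T(s,R)>t)$. Telescoping gives, for each gap $s$,

$$\sum_{t=s}^m(v_t-v_{t+1})\,G(s,t)=v_s-\mathbb E\,v_{T(s,R)}=1.\tag{5}$$

Let $c_{\min}=\min_ec_e$. Since $F(\sigma)\le m+1$, we have $\Gamma\ge c_{\min}>0$.

### B.1 Lower Bound

Fix an integer $b$ and a policy with $\mathbb ED<\infty$. We may assume that it stops loading once every token has been served. Divide its loads into blocks of $b$, of which the last may be shorter. The number of blocks satisfies $B\le1+D/(bc_{\min})$.

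Consider one block, and let $\sigma$ be its word with the last load removed. Each gap of $\sigma$ directly precedes one load of the block. Let $x_s$ be the total size of the tokens started at gap $s$, and let $x_{s,r}$ be the part whose route is $r$. Every token is counted in exactly one block. Also $x_s\le C$, since no token finishes without a load.

A route is independent of everything that precedes the start of its token. Hence

$$\xi_{s,r}=x_{s,r}-\mathbb P(R=r)\,x_s$$

is a sum of martingale differences. Its second moment, given the history before the block, is at most $LC$. So $\Xi=\sum_{s,r}|\xi_{s,r}|$ has conditional mean at most $b\,2^{|\mathcal E|}\sqrt{LC}$.

At the end of gap $t$, every token started at a gap $s\le t$ with $T(s,r)>t$ is still in flight. The memory constraint gives

$$\sum_{s\le t}x_s\,G(s,t)\le C+\Xi .$$

This holds pathwise, even though $\sigma$ is chosen adaptively. Multiply by $v_t-v_{t+1}\ge0$, sum over $t$, and use (5) and (3):

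$$\sum_sx_s\le(C+\Xi)F(\sigma)\le\frac C\Gamma\,(c(\sigma)+d_0)+b\,\Xi .$$

Whether a block occurs is determined before it begins. Summing over blocks therefore yields

$$NA\le\frac C\Gamma\,(\mathbb ED+d_0\,\mathbb EB)+b^2\,2^{|\mathcal E|}\sqrt{LC}\;\mathbb EB .$$

Letting $N\to\infty$ gives

$$1\le\Gamma_C\left[\frac1\Gamma\Big(1+\frac{d_0}{bc_{\min}}\Big)+\frac{b\,2^{|\mathcal E|}}{c_{\min}}\sqrt{\frac LC}\right].$$

Now let $C\to\infty$ and then $b\to\infty$. We obtain $\liminf_C\Gamma_C\ge\Gamma$.

### B.2 Upper Bound

Fix a word $\sigma$ of length $m$. Let $\bar w=A/\mathbb El'$ and $n=\lfloor(C-C^{3/4})/\bar w\rfloor$. The policy has $n$ slots, each serving prompts back to back.

A *cycle* consists of $\sigma$ and a full pass. Tokens advance immediately. A free slot starts a token at any gap of $\sigma$, and no token starts during the full pass. Each slot finishes $F(\sigma)$ tokens per cycle in expectation. An *epoch* consists of $n^2$ cycles.

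At the start of an epoch, each slot receives a simulated prompt, which uses no memory. Its lengths are drawn with probability weighted by $l'$, it begins at a uniformly chosen token, and its routes are simulated. By the standard construction of a stationary renewal sequence, the token sizes in each slot then form a stationary sequence with mean $\bar w$.

The number of tokens that a slot has started by a given gap depends only on its routes, which are independent of the sizes. Let $Z$ be the sum over slots of the size of the latest token started by a given gap. Then $Z$ bounds the memory in use, and it is a sum of $n$ independent variables in $[0,L]$, each with mean $\bar w$. By Hoeffding's inequality,

$$\mathbb P(Z>C-L)\le\exp\Big(-\frac{2(C^{3/4}-L)^2}{nL^2}\Big)=\exp(-\Omega(\sqrt C)).$$

At each gap, release memory before allocating it. If the new starts would make $Z>C-L$, withhold them and abort the epoch. A union bound over the $O(n^2)$ gaps shows that an abort has probability $\exp(-\Omega(\sqrt C))$.

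After an abort, or at the normal end of the epoch, make one full pass. Then complete the at most $n$ unfinished prompts one at a time, including any drawn at the aborting gap. The reserve $L$ makes this feasible, and it takes at most $nL$ further passes. The policy thus never overflows or evicts.

The load time of an epoch is at most $n^2(c(\sigma)+d_0)+(nL+1)d_0$. At most $nL$ of its tokens are simulated, so it produces at least $(1-o(1))\,n^3F(\sigma)$ real tokens in expectation. By Wald's identity, this expectation equals $\mathbb El'$ times the expected number of prompts served.

Epochs are i.i.d., and the last one can be padded with simulated prompts. By the renewal theorem, the overhead is at most

$$(1+o(1))\,\frac CA\cdot\frac{\mathbb El'\,(c(\sigma)+d_0)}{n\,F(\sigma)}=(1+o(1))\,\frac{c(\sigma)+d_0}{F(\sigma)}.\qquad\blacksquare$$

## C Proof of Theorem 4.1

We have $f(0)=0$ and $f(d_0)=1$. Since $q(H)<1$ for $H\ne\mathcal E$, all slopes of $f$ are positive.

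**Lemma C.1.** *Sets $H_0,\dots,H_J$ that give the successive vertices of $f$ form a chain.*

*Proof.* The function $q$ is supermodular, because each indicator $\mathbf 1\{R\subseteq H\}$ is. Let $H,H'$ give consecutive vertices. They maximize $q-\mu c$ and $q-\mu'c$, respectively, for some $\mu>\mu'$. Replace them by $H\cap H'$ and $H\cup H'$. The sum of the two objectives rises by at least $(\mu-\mu')\,c(H\setminus H')$, so $H\subseteq H'$. ∎

**Lemma C.2.** *For all positive numbers $(h_e)_{e\in\mathcal E}$,*

$$\Big(\sum_e\frac{c_e}{h_e}\Big)\;\mathbb E\max_{e\in R}h_e\ge\widehat\Gamma .$$

*Proof.* Let $H(x)=\{e:h_e\le x\}$, and let $h(y)=\min\{x:c(H(x))\ge y\}$ for $0<y\le d_0$. The first factor equals $\int_0^{d_0}dy/h(y)$. The second equals

$$\int_0^\infty\big(1-q(H(x))\big)\,dx\ge\int_0^\infty\big(1-f(c(H(x)))\big)\,dx=\int_0^{d_0}h(y)f'(y)\,dy .$$

By Cauchy–Schwarz, the product is at least $\big(\int_0^{d_0}\sqrt{f'}\big)^2=\widehat\Gamma$. ∎

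**Lower bound.** Fix a word $\sigma$ and write $F=F(\sigma)$. Let $a_s$ be the probability that the test prompt starts a token at gap $s$, so that $\sum_sa_s=F$. The prompt always has exactly one token in flight. Hence $\sum_{s\le t}a_sG(s,t)=1$ for each $t$, and

$$F=\mathbb E\sum_{s\le t}a_sa_t\,\mathbf 1\{T(s,R)>t\}.$$

Suppose that $e$ occurs $n_e-1$ times in $\sigma$. These occurrences divide the gaps into $n_e$ intervals. If $e\in R$ and $s\le t$ lie in the same interval, then $T(s,R)>t$. By Cauchy–Schwarz, such pairs contribute at least $F^2/(2n_e)$. Choosing the best $e\in R$ gives

$$F\ge\frac{F^2}2\;\mathbb E\max_{e\in R}\frac1{n_e}.$$

Since $c(\sigma)+d_0=\sum_ec_en_e$, Lemma C.2 with $h_e=1/n_e$ gives $(c(\sigma)+d_0)/F\ge\widehat\Gamma/2$.

**Upper bound.** The numbers $h_j^*=\sqrt{\Delta c_j/\Delta q_j}$ increase with $j$. Draw $u$ uniformly from $[0,1)$, and round $h_j^*$ to the element $h_j$ of $2^{u+\mathbb Z}$ that lies in $[h_j^*/\sqrt2,\sqrt2\,h_j^*)$. Then $\log_2(h_j/h_j^*)$ is uniform on $[-\frac12,\frac12)$. So

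$$X=\sum_j\frac{\Delta c_j}{h_j}\qquad\text{and}\qquad Y=\sum_j\Delta q_j\,h_j$$

both have mean $\sqrt{\widehat\Gamma}/(\sqrt2\ln2)$. For some $u$, therefore,

$$XY\le\Big(\frac{X+Y}2\Big)^2\le\frac{\widehat\Gamma}{2\ln^22}.$$

Rescale the periods so that $h_1=1$. This preserves $XY$ and makes them nondecreasing powers of two.

Let $\sigma$ be the $P$ passes in the inner loop of Algorithm 1, so that $c(\sigma)\le PX$. A token started between passes, with route inside $H_j$, finishes within $h_j$ passes. Token durations are thus bounded by i.i.d. variables of mean $Y$, and starting earlier can only help. Wald's identity gives $F(\sigma)\ge P/Y$. Hence

$$\frac{c(\sigma)+d_0}{F(\sigma)}\le XY+\frac{d_0Y}P .$$

Let $P\to\infty$. The statement about Algorithm 1 follows from Theorem 3.1 and $1/(2\ln^22)<1.041$. ∎

## D Proof of Theorem 5.1

Normalize $d_0=1$. One pass over $H$ is a word with $F\ge1+q(H)$. Therefore $\Gamma\le(1+c(H))/(1+q(H))$, which gives $1-\Gamma\ge\eta/2$.

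For the other direction, a *pass schedule* is a sequence of passes over sets $I_1,\dots,I_P$, with $I_P=\mathcal E$. The test prompt starts a token at the beginning of a pass if it has none in flight. Let $\Lambda$ be the number of tokens that it finishes.

### D.1 Reduction to a Few Passes

**Lemma D.1.** *For every word $\sigma$ and every $M\ge2$, there is a pass schedule with*

$$P\le MF(\sigma),\qquad\sum_ic(I_i)\le c(\sigma)+1,\qquad\mathbb E\Lambda\ge\frac{F(\sigma)}{1+1/M}.$$

*Proof.* Divide the gaps $0,\dots,m$ into maximal intervals on which $\lceil Mv_s\rceil$ is constant. Since $v_s$ decreases from $F(\sigma)$ to 1, their number is $P\le MF(\sigma)-M+2\le MF(\sigma)$.

Call the right endpoints $g_1<\dots<g_P=m$ *gates*, and let $g(s)$ be the first gate at or after $s$. Then $v_s\le v_{g(s)}+1/M$.

Consider a test prompt that starts tokens only at gates. Its expected numbers of starts satisfy $\tilde v_{m+1}=0$ and $\tilde v_s=1+\mathbb E\,\tilde v_{T(g(s),R)}$. Backward induction gives

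$$\tilde v_s\ge1+\frac{v_{g(s)}-1}{1+1/M}\ge\frac{v_s}{1+1/M}.$$

For $i<P$, let $I_i$ be the set of experts loaded between $g_i$ and $g_{i+1}$, and put $I_P=\mathcal E$. The cost bound is immediate.

Between two gates the gated prompt works on only one token, so the loads that serve it come in layer order. A pass over $I_i$ does all this work. With the same sequence of routes, induction on $i$ shows that the prompt under the pass schedule is never behind. The last pass finishes every token that has started, so $\mathbb E\Lambda\ge\tilde v_0$. ∎

### D.2 Counting Lost Passes

**Lemma D.2.** *If the layers route independently, every pass schedule satisfies*

$$\mathbb E\Lambda\le\sum_ic(I_i)+P\,(\eta+2\sqrt\varepsilon).$$

*Proof.* Let $\kappa_e$ be the number of passes that skip $e$. Fix a total order $\prec$ on $\mathcal E$ along which $\kappa_e$ is nonincreasing.

**Step 1: One expert per layer.** Replace each $S_k$ by its first element under $\prec$. This *reduced* prompt finishes at least as many tokens. Let $\bar p_e$ be the probability that it needs $e$. For each initial segment $U$ of the order,

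$$\gamma_k(U):=\mathbb P(S_k\cap U\ne\emptyset)=\sum_{e\in U\cap\mathcal E_k}\bar p_e .$$

Put $\tau=\sqrt\varepsilon/2$. Define $r_e\in[0,\bar p_e]$ by requiring that, for all $k$ and all initial segments $U$,

$$\sum_{e\in U\cap\mathcal E_k}r_e=\min(\gamma_k(U),\tau).$$

Call layer $k$ of pass $i$ *step* $(i-1)K+k$. A prompt at step $t$ either *crosses* the layer and enters the next one at step $t+1$, or *stalls* and is at the same layer at step $t+K$. Every pass ends in exactly one stall or one finished token. So the number of finished tokens is $P$ minus the number of stalls.

Let $W(t)$ be the expected number of further tokens finished by the reduced prompt when it enters a layer at step $t$, with $W(PK+1)=0$. Coupling with the same expert choices shows that $W(t)\ge W(t+K)$. Also $\mathbb E\Lambda\le W(1)$.

**Step 2: A faster prompt.** A *run* of $e$ is a maximal sequence of consecutive passes that skip $e$, viewed as a set of steps in the layer of $e$. Give each run of $e$ an independent coin that shows heads with probability $r_e$.

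Define a *fast* prompt as follows. When it enters a layer at step $t$, it inspects the coins of all runs containing $t$. It crosses as soon as all those showing heads have ended.

A run containing $t$ that was inspected earlier must show tails, since otherwise the prompt would have waited for its end. Given its history, the fast prompt therefore stalls at all of $t,t+K,\dots,t+jK$ with probability at most

$$\sum\{r_e:\ e\text{ is skipped at all these steps}\}.$$

For the reduced prompt, the corresponding probability is the same sum with $\bar p_e$ in place of $r_e$. So the fast prompt crosses stochastically no later.

By the monotonicity of $W$ and backward induction on $t$, a fast prompt entering at step $t$ finishes at least $W(t)$ further tokens in conditional expectation, whatever its history. Hence

$$\mathbb E\Lambda\le P-\mathbb E[\text{stalls of the fast prompt}].\tag{6}$$

**Step 3: Isolated marks force stalls.** A *mark* is a pair $(t,e)$ such that $t$ belongs to a run of $e$ showing heads. It is *isolated* if there is no mark $(t',e')$ with $e'\prec e$ and $|t-t'|\le K$. Assign a stall of the fast prompt to each isolated mark $(t,e)$, as follows.

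1. If the prompt is never at step $t$, it stalls at some $s$ with $s<t<s+K$. Assign $s$.
2. If it is at $t$ and its current visit to the layer began during the run, it stalls at $t$. Assign $t$.
3. If it is at $t$ and its current visit began before the run, it stalled at $t-K$. Assign $t-K$.

Suppose that two isolated marks receive the same stall $s$. Both lie in $[s,s+K]$, so isolation forces them to have the same expert. They must be $(s,e)$ and $(s+K,e)$, assigned by rules 2 and 3. But they belong to the same run and the same visit, so the same rule applies to both, a contradiction. Thus there are at least as many stalls as isolated marks.

**Step 4: The number of isolated marks.** Fix a step $t$ that skips $e$, and consider the window $[t-K,t+K]$. An expert in another layer has at most two steps in the window, and they lie in consecutive passes. So at most one of its runs meets the window. An expert in the same layer has at most three steps there, hence at most two runs.

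The $r$-values in one layer sum to at most $\tau$. Therefore $(t,e)$ is an isolated mark with probability at least

$$(1-\tau)\,r_e\prod_{e'\prec e}(1-r_{e'}).$$

Each set $U_x=\{e:\kappa_e\ge x\}$ is an initial segment. Summing over skipped steps and telescoping gives

$$\mathbb E[\text{stalls}]\ge(1-\tau)\sum_{x=1}^P\Big(1-\prod_{e\in U_x}(1-r_e)\Big).\tag{7}$$

**Step 5: Comparison with load times.** Fix an initial segment $U$. Call layer $k$ *capped* if $\gamma_k(U)>\tau$, and let $j$ be the number of capped layers. Let $Q$ be the product of $1-\gamma_k(U)$ over the uncapped layers.

By independence, $Q=q(H)$, where $H$ consists of $\mathcal E\setminus U$ and all experts of the capped layers. The definition of $\eta$ gives

$$Q\le1-c(U)+j\varepsilon+\eta .$$

For $0\le\gamma\le\tau$ we have $\exp(-\gamma)\le(1-\gamma)^{1-\tau}$. We also have $Q^{1-\tau}\le Q+\tau$ and $j\exp(-j\tau)\le1/(2\tau)$. Therefore

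$$\prod_{e\in U}(1-r_e)\le\exp(-j\tau)\,Q^{1-\tau}\le1-c(U)+\eta+\tau+\frac\varepsilon{2\tau}.$$

Substitute this into (7), and use $2\tau+\varepsilon/(2\tau)=2\sqrt\varepsilon$:

$$\mathbb E[\text{stalls}]\ge\sum_{x=1}^Pc(U_x)-P\,(\eta+2\sqrt\varepsilon).$$

Finally, $\sum_xc(U_x)=\sum_ec_e\kappa_e=P-\sum_ic(I_i)$. The lemma now follows from (6). ∎

### D.3 Completing the Proof

Put $\delta=\eta+2\sqrt\varepsilon$. If $\delta>1/4$, the claimed bound is trivial. Otherwise apply both lemmas with $M=\delta^{-1/2}\ge2$. For every word $\sigma$,

$$\frac{c(\sigma)+1}{F(\sigma)}\ge\frac1{1+1/M}-M\delta\ge1-2\sqrt\delta .\qquad\blacksquare$$

## E Proof of Theorem 5.2

Fix a policy for $N$ prompts with $\mathbb ED<\infty$. Write $w_a$ for the size of token $a$, so that $\mathbb E\sum_aw_a=NA$.

**Step 1: From loads to pairs of tokens.** For a load $b$ of expert $e$, let $x_b$ be the total size served. Then $\mathbb E\sum_{b\text{ of }e}x_b=p_eNA$. By Cauchy–Schwarz,

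$$(d_0NA)^2\le\mathbb ED\cdot\mathbb E\sum_e\frac{c_e}{p_e^2}\sum_{b\text{ of }e}x_b^2 .\tag{8}$$

Expand each square, and charge each cross term to the token that entered the layer later. At its entry, that token needs $e$ with probability $p_e$, independently of the past. So the last expectation in (8) is at most $\nu d_0L\,NA+2\,\mathbb EY$, where

$$Y=\sum w_aw_{a'}\,z_{a,k},\qquad z_{a,k}=\sum_{e\in S_k(a)}\frac{c_e}{p_e}.$$

The sum defining $Y$ runs over the triples $(a,a',k)$ such that $a'$ enters layer $k$ while $a$ is there.

Put $\beta=d_0/(\rho K)$. Then $z_{a,k}\le\beta$, and its mean given the past is $d_0/K=\rho\beta$. Color the visit of $a$ to layer $k$ red with probability $z_{a,k}/\beta$, using randomness hidden from the policy. Each new visit is red with probability $\rho$, independently of the past. Moreover, $\mathbb EY$ equals $\beta$ times the expected sum of $w_aw_{a'}$ over the triples in which the visit of $a$ is red.

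**Step 2: From tokens to memory cells.** When token $a$ starts, assign it $w_a$ free cells out of $C$, which it holds until it finishes. The *position* of a cell is the number of layer entries made so far by its tokens.

For two distinct cells, a *red meeting* is an entry by one of them after which their positions are congruent modulo $K$ and the latest visit of the other is red. If both cells belong to one token, let one enter just before the other. This convention can only add meetings. Each red triple in Step 1 gives $w_aw_{a'}$ distinct red meetings, so

$$\mathbb EY\le\beta\sum_{\{i,j\}}\mathbb E\,\mathcal N_{ij},\tag{9}$$

where $\mathcal N_{ij}$ counts the red meetings of cells $i$ and $j$.

**Step 3: Red meetings are far apart.** Fix two cells. After the policy ends, let them continue with fictitious entries and fresh colors. At time zero and just after each red meeting, their positions are congruent. From such a moment, let $X$ be the number of entries by the two cells up to and including the next red meeting.

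For $1\le h\le\lfloor K/2\rfloor$, call level $h$ red if the first cell to make $h$ further entries has a red visit on that entry. Each level is red with probability $\rho$, given the past. Let $d$ be the first red level, or $\lfloor K/2\rfloor$ if there is none.

If $X<K$, neither cell can have gained $K$ positions on the other. So at the meeting both have made the same number $h$ of entries, and level $h$ is red. Hence $X=2h\ge2d$. In every case $\min(X,K)\ge2d$, and therefore

$$\mathbb E[\min(X,K)\mid\text{past}]\ge2\sum_{h=0}^{\lfloor K/2\rfloor-1}(1-\rho)^h=\frac{2\theta}\rho .$$

Let $n_{ij}$ be the number of real entries made by the two cells. The first $\mathcal N_{ij}+1$ values of $\min(X,K)$ sum to at most $n_{ij}+K$. Whether a value is included is known when its interval begins. Thus

$$\mathbb E\,\mathcal N_{ij}\le\frac\rho{2\theta}\,(\mathbb En_{ij}+K).$$

**Step 4: Summation.** We have $\sum_{\{i,j\}}n_{ij}=(C-1)K\sum_aw_a$. By (9),

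$$2\,\mathbb EY\le\frac{d_0}\theta\Big(C\,NA+\frac{C^2}2\Big).$$

Substituting into (8) gives

$$\mathbb ED\ge\frac{d_0\,(NA)^2}{NA\,(\nu L+C/\theta)+C^2/(2\theta)} .$$

Multiply by $C/(NA)$ and let $N\to\infty$ to obtain the bound on $\Gamma_C$. The statements about $\Gamma$ follow from Theorem 3.1. ∎
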